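# Experiments of Length n+1 for Data-Driven Local Stabilization of Smooth Systems with Stabilizable Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Persis and Tesi showed that a scaled-down, persistently exciting experiment yields a local stabilizer for an unknown smooth discrete-time system with controllable linearization. With $n$ measured states and $m$ inputs, such an experiment takes at least $mn+m+n$ steps. We remove persistency of excitation and weaken controllability to stabilizability. Any input of length at least $n+1$ can be used, once an explicit vanishing dither is added to it. The Taylor remainder must be of order $1+\beta$ for some unknown $\beta>0$. Then, for every amplitude $\varepsilon$ below a plant-dependent threshold, a semidefinite program returns a locally exponentially stabilizing gain, even if the data carry noise of size $O(\varepsilon^{1+\beta})$. For experiments started at rest, $n+1$ is the least possible length, also for inputs chosen online. If the plant is only $C^1$, with controllable linearization, the least length is $mn+1$ offline and $n+m$ online.

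## 1. Introduction

Direct data-driven control computes a feedback law from measured trajectories, and its success depends on how these trajectories are produced. For controllable linear systems, the lemma of Willems et al. (2005) shows that a persistently exciting input is enough, and De Persis and Tesi (2020) turn the resulting data into a controller by semidefinite programming. Data that do not identify the system can still suffice to stabilize it (van Waarde et al., 2020).

For linear systems with $n$ states and $m$ inputs, the length of the experiment has been studied in detail. A fixed input serves all controllable plants and all initial states if and only if it is persistently exciting of order $n+1$ (Shakouri et al., 2025), which takes $mn+m+n$ steps. From rest, the shortest fixed input has $mn+1$ steps with exact states and $m(n+1)$ with noisy states (Peregudin and Dinh, 2026). An input chosen online needs only $n+m$ steps (van Waarde, 2022). Gramlich and Ebenbauer (2023) and Shakouri et al. (2025) extend the persistently exciting and online designs to noise-free stabilizable plants, and Wang et al. (2026) treat online design under disturbances.

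For nonlinear systems, Alsalti et al. (2023) construct exciting inputs for structured model classes, and Xin et al. (2023) estimate the linearization from many restarted trajectories. Our starting point is Theorem 5 of De Persis and Tesi (2021). It states that, if the linearization is controllable, a persistently exciting experiment scaled by a small enough $\varepsilon$ gives a local stabilizer. The effect of noise is left open there.

This note improves that theorem in three respects, for all systems whose Taylor remainder is of order $1+\beta$ with $\beta>0$. First, the input can be any sequence of length at least $n+1$, plus a deterministic dither that does not depend on the plant. Second, the linearization only needs to be stabilizable, which is also necessary for exponential stabilization. Third, process and measurement noise of size $O(\varepsilon^{1+\beta})$ is allowed. We also prove that $n+1$ is optimal, and we find the optimal lengths when the plant is merely $C^1$.

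As in De Persis and Tesi (2021), the guarantee concerns the true plant and holds below a threshold on $\varepsilon$ that depends on that plant. We gain by letting the shape of the input vary with $\varepsilon$. This does not conflict with the linear lower bounds above, which concern a single input and all models compatible with the data.

Section 2 fixes the setting and recalls earlier results. Section 3 contains the design, its analysis and the lower bounds. Section 4 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, taken as zero beyond the rank. Consider

$$x(k+1)=f(x(k),u(k)),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$

with a known equilibrium at $(0,0)$. The unknown map $f$ is differentiable there, with Jacobians $A$ and $B$. Put $d(x,u):=f(x,u)-Ax-Bu$.

**Assumption 1.** For some $c_f>0$ and $\beta\in(0,1]$, in a neighbourhood of the origin,

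$$|d(x,u)|\le c_f|(x,u)|^{1+\beta}. \tag{2}$$

Every $C^2$ map satisfies (2) with $\beta=1$. An experiment of length $T$ and amplitude $\varepsilon$ starts near $\varepsilon x_0$, where $x_0$ is fixed, and obeys

$$x(k+1)=f(x(k),u(k))+w(k),\qquad y(k)=x(k)+\xi(k). \tag{3}$$

**Assumption 2.** For some $c_w\ge 0$, the quantities $|x(0)-\varepsilon x_0|$, $|w(k)|$ and $|\xi(k)|$ are at most $c_w\varepsilon^{1+\beta}$ during the experiment.

The design will not use $x_0$, $c_f$, $c_w$ or $\beta$. The data are

$$U_0=[u(0)\cdots u(T-1)],\quad Y_0=[y(0)\cdots y(T-1)],\quad Y_1=[y(1)\cdots y(T)].$$

We seek $K$ such that the origin of $x^+=f(x,Kx)$ is locally exponentially stable. This holds if and only if $A+BK$ is Schur, so $(A,B)$ has to be stabilizable.

For matrices $Z_0,Z_1$ with $T$ columns and a symmetric weight $W$, consider the program

$$\max_{Q,\alpha}\ \alpha\quad\text{subject to}\quad
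\begin{bmatrix}Z_0Q-\alpha W&Z_1Q\\ Q^\top Z_1^\top&Z_0Q\end{bmatrix}\succeq0,\quad
\begin{bmatrix}I_T&Q\\ Q^\top&Z_0Q\end{bmatrix}\succeq0. \tag{4}$$

The constraints include the symmetry of $Z_0Q$. A sequence $v=(v(0),\dots,v(T-1))\in\mathbb R^{mT}$ is *persistently exciting of order* $n+1$ if its block Hankel matrix with $n+1$ block rows has full row rank.

**Theorem 1** (De Persis and Tesi, 2021, Theorem 5 and its proof). *Let $f$ be smooth, $(A,B)$ controllable, and $v$ persistently exciting of order $n+1$. Run the noise-free experiment $x(0)=\varepsilon x_0$, $u=\varepsilon v$. For all small $\varepsilon$, the matrices $\left[\begin{smallmatrix}U_0\\ Y_0\end{smallmatrix}\right]$ and $Y_1$ have full row rank, and (4) with $Z_i=Y_i$, $W=Y_1Y_1^\top$ is feasible. Its solution and $D_0:=Y_1-AY_0-BU_0$ satisfy*

$$D_0D_0^\top\preceq\gamma Y_1Y_1^\top\quad\text{for some }\gamma<\alpha^2/(4+2\alpha), \tag{5}$$

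*and $K=U_0Q(Y_0Q)^{-1}$ is locally stabilizing.*

Like those authors, we compare the data with a fictitious linear experiment

$$x^l(k+1)=Ax^l(k)+Bv(k),\qquad x^l(0)=x_0, \tag{6}$$

whose data matrices are $U^l$, $X_0^l$ and $X_1^l$. Their entries are affine in $v$.

Let $\mathcal R$ be the reachable subspace of $(A,B)$. Let $\mathcal V\supseteq\mathcal R$ be the smallest $A$-invariant subspace containing $x_0$ and $\operatorname{im}B$, and set

$$r:=\dim\mathcal V\le n.$$

The trajectory (6) stays in $\mathcal V$. Let the columns of $E$ be an orthonormal basis of $\mathcal V$, and put $\bar A=E^\top AE$, $\bar B=E^\top B$, $\bar X_i=E^\top X_i^l$. If $(A,B)$ is stabilizable, the maps induced by $A$ on $\mathcal V/\mathcal R$ and on $\mathbb R^n/\mathcal V$ are Schur.

We use two published facts.

- If $(A,B)$ is controllable and $Bg\neq0$, then $(A+BF,Bg)$ is controllable for some $F$ (Heymann, 1968).
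- If $v$ is persistently exciting of order $n+1$, then $\left[\begin{smallmatrix}U^l\\ \bar X_0\end{smallmatrix}\right]$ has rank $m+r$ (Yu et al., 2021, Theorem 1).

## 3. Main results

We proceed as follows:

1. we show by example that scaling alone handles neither short experiments nor uncontrollable modes;
2. we modify the input and the program, and prove that $r+1$ steps suffice;
3. we determine the least possible lengths;
4. we discuss what the guarantee does and does not provide.

### 3.1 Two obstructions to plain scaling

**Example 1.** Let $x^+=ax+b^\top u+d(x,u)$, with $n=1$, $m=2$, $T=2$ and $x(0)=0$. For any fixed $v$, some $b\ne0$ is orthogonal to $v(0)$. For that $b$ and $d=0$, the input $\varepsilon v$ gives $x(1)=0$. The data are then independent of $a$, whatever $\varepsilon$ is.

Now add $(2^{-t},3^{-t})$ to $v(0)$. For every $b\neq0$,

$$x(1)=\varepsilon\big(b^\top v(0)+b_12^{-t}+b_23^{-t}\big)+O(\varepsilon^{1+\beta}).$$

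The three terms in parentheses have different rates, so they cannot cancel for large $t$. If $t\to\infty$ slowly enough as $\varepsilon\to0$, their contribution also dominates the remainder. ∎

**Example 2.** The system $x_1^+=2x_1+u$, $x_2^+=x_1^2$ has a stabilizable linearization. In a noise-free experiment the second rows of $D_0$ and $Y_1$ coincide. Hence either $Y_1$ loses rank or the matrix inequality in (5) forces $\gamma\ge1$, at every amplitude. The second direction is excited by the nonlinearity alone and should be discarded. ∎

### 3.2 A vanishing dither replaces persistency of excitation

Let $p_1<p_2<\cdots$ be the primes. Put $\ell:=\log(1/\varepsilon)$, where $\varepsilon$ is small enough that $\ell>1$. Given any $v\in\mathbb R^{mT}$, apply

$$u(k)=\varepsilon\big(v(k)+\delta(k)\big),\qquad \delta_j(k):=p_{mk+j}^{-\log\ell},\quad j=1,\dots,m. \tag{7}$$

The dither $\delta$ tends to zero with $\varepsilon$. The choice $v=0$ is allowed.

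Let the columns of $S$ be the orthonormal left singular vectors of $Y_0$ whose singular values exceed $\varepsilon\exp(-\sqrt\ell)$. Solve (4) and compute the gain with

$$Z_i=S^\top Y_i,\qquad W=Z_0Z_0^\top,\qquad K=U_0Q(Z_0Q)^{-1}S^\top. \tag{8}$$

If $S$ has no columns, take $K=0$. Controller design on a subspace spanned by the data is also used by Werner and Peherstorfer (2022).

We first show that the dither keeps the input away from the zeros of any given polynomial. Separating monomials by powers of primes is an idea from sparse interpolation (Grigoriev and Karpinski, 1987; Ben-Or and Tiwari, 1988).

**Lemma 1.** *For every nonzero polynomial $\pi$ on $\mathbb R^{mT}$ and every $v$, there is $\kappa>0$ such that $|\pi(v+\delta)|\ge\ell^{-\kappa}$ for all small $\varepsilon$.*

*Proof.* Expand $\pi(v+z)=\sum_a c_az^a$ over multi-indices $a$. Then

$$\pi(v+\delta)=\sum_a c_a\,\ell^{-\log N_a},\qquad N_a:=\prod_ip_i^{a_i}.$$

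By unique factorization, the integers $N_a$ are distinct. As $\ell\to\infty$, the nonzero term with the least $N_a$ dominates this finite sum. ∎

The next lemma is the argument of Hautus (1977), applied to state-input pairs as in van Waarde (2022) and Shakouri et al. (2025).

**Lemma 2.** *Let $j\ge1$, and let $\mathcal W$ be the span of the pairs $(x^l(k),v(k))$, $0\le k<j$. If $(x^l(j),v')\in\mathcal W$ for all $v'\in\mathbb R^m$, then $\mathcal W=\mathcal V\times\mathbb R^m$. Consequently, some input makes the first $r+m$ pairs a basis of $\mathcal V\times\mathbb R^m$.*

*Proof.* Taking differences gives $\{0\}\times\mathbb R^m\subseteq\mathcal W$. So $\mathcal W=\mathcal V'\times\mathbb R^m$, where $\mathcal V'$ is spanned by $x^l(0),\dots,x^l(j-1)$ and contains $x^l(j)$. The space $[A\ B]\mathcal W$ is spanned by $x^l(1),\dots,x^l(j)$, and therefore lies in $\mathcal V'$. Thus $\mathcal V'$ is $A$-invariant and contains $x_0$ and $\operatorname{im}B$, which gives $\mathcal V'=\mathcal V$.

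For the last claim, take $v(0)\ne0$ and choose each later input so that the new pair leaves the current span. ∎

We measure the quality of the linear data by a number $L\ge1$ for which some $G\in\mathbb R^{T\times r}$ satisfies

$$\bar X_0G=I_r,\qquad \|G\|\le L,\qquad \sum_{k\ge0}\|(\bar X_1G)^k\|^2\le L. \tag{9}$$

When $(A,B)$ is controllable we also ask that

$$\sigma_n(X_1^l)\ge\frac1L,\qquad\text{and, if }T\ge n+m,\quad
\sigma_{n+m}\begin{bmatrix}U^l\\ X_0^l\end{bmatrix}\ge\frac1L. \tag{10}$$

A single polynomial in the input controls $L$.

**Lemma 3.** *Let $(A,B)$ be stabilizable, $r\ge1$ and $T\ge r+1$. There is a nonzero polynomial $\pi$ on $\mathbb R^{mT}$ with the following property. For each bounded set of inputs there is $C$ such that, for every $v$ in the set with $\pi(v)\neq0$, condition (9) holds with $L=C/|\pi(v)|$. If $(A,B)$ is controllable, (10) holds as well.*

*Proof.* We work in $\mathcal V$ and omit the bars. To construct $G$ we may assume $T=r+1$, since further samples can be matched by zero rows of $G$.

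*One good input.* By Heymann's lemma on $\mathcal R$, there are $F$ and $g$ such that $(A+BF,Bg)$ has reachable subspace $\mathcal R$. Here $F$ is extended arbitrarily to $\mathcal V$, and we take $F=0$, $g=0$ if $\mathcal R=\{0\}$. Any $(A+BF)$-invariant subspace containing $x_0$ and $Bg$ contains $\mathcal R\supseteq\operatorname{im}B$. It is therefore $A$-invariant and equal to $\mathcal V$.

Apply Lemma 2 to the single-input system $(A+BF,Bg)$. It gives scalar inputs, collected in a row $\nu=[\nu(0)\cdots\nu(r)]$, such that the pairs $(x^l(k),\nu(k))$ form a basis of $\mathcal V\times\mathbb R$. The same trajectory solves (6) with the input

$$v^*(k):=Fx^l(k)+g\nu(k).$$

*A rational choice of $G$.* Keep $\nu$ fixed and let $v$ vary. The square matrix

$$H(v):=\begin{bmatrix}X_0(v)\\ \nu\end{bmatrix}$$

is invertible at $v^*$. Hence $H(v)^{-1}=[G_0(v)\ \ h(v)]$, with $h$ a column, is a matrix of rational functions. Since $X_0G_0=I$ and $X_0h=0$,

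$$\hat A:=X_1G_0=A+BU^lG_0,\qquad \hat b:=X_1h=BU^lh.$$

So $\hat b\in\mathcal R$, and $\hat A$ leaves $\mathcal R$ invariant and induces the same map as $A$ on $\mathcal V/\mathcal R$.

At $v^*$ we have $U^l=FX_0+g\nu$, so $(\hat A,\hat b)=(A+BF,Bg)$. The determinant of the controllability matrix of $(\hat A|_{\mathcal R},\hat b)$ is thus a nonzero rational function. Ackermann's formula gives a rational row $\varphi(v)$ that makes $\hat A|_{\mathcal R}+\hat b\varphi$ nilpotent. Extend $\varphi$ by zero on the orthogonal complement of $\mathcal R$, with $\varphi=0$ if $\mathcal R=\{0\}$, and put $G:=G_0+h\varphi$.

Then $X_0G=I$. The characteristic polynomial $\chi$ of $M:=X_1G$ is $z^{\dim\mathcal R}$ times that of $A$ on $\mathcal V/\mathcal R$. It is independent of $v$ and has its roots in the open unit disk.

*Bounds.* Choose a nonzero polynomial $\pi_0$ such that the construction is defined wherever $\pi_0\neq0$ and $\pi_0G$ is polynomial. On bounded sets, $\|G\|\le C/|\pi_0|$.

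By the Cayley–Hamilton theorem, $M^k=\sum_{i<r}c_{k,i}M^i$, where the $c_{k,i}$ are the coefficients of $z^k$ modulo $\chi$. They are entries of the $k$-th power of the companion matrix of $\chi$, so they decay exponentially in $k$. Hence

$$\sum_k\|M^k\|^2\le C(1+\|M\|)^{2r}\le C'/|\pi_0|^{2r},$$

and (9) holds with $\pi=\pi_0^{2r}$.

Suppose now that $(A,B)$ is controllable, and return to general $T$. At $v^*$, the first $n+1$ columns of $X_1$ equal $[A+BF\ \ Bg]H(v^*)$, which has rank $n$. So $\det X_1X_1^\top$ is a nonzero polynomial. If $T\ge n+m$, Lemma 2 shows the same for the Gram determinant of the rows of $\left[\begin{smallmatrix}U^l\\ X_0\end{smallmatrix}\right]$. On bounded sets, each of these determinants is at most a constant times the corresponding singular value in (10). Multiplying $\pi$ by them gives (10) and preserves (9). ∎

Next we quantify how much error the program tolerates. The estimate has to be polynomial in $L$, because $L$ may diverge as $\varepsilon\to0$.

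**Proposition 1.** *Let $(A,B)$ be stabilizable and $r\geq1$. Let $U_0=U^l$ have norm at most $c_0$, let (9) hold, and let $\|Y_i-X_i^l\|\le\eta$ for $i=0,1$. Use (8), with $S$ formed by $r$ leading left singular vectors of $Y_0$. If $r=n$ one may take $S=I$, and if also $\sigma_n(X_1^l)\ge1/L$ one may take $W=Z_1Z_1^\top$.*

*There are $c_1,C>0$, depending only on $A,B,x_0,T,c_0$, such that the following holds when $\eta L^5\le c_1$. Program (4) has a maximizer, and every maximizer satisfies $Z_0Q\succ0$ and*

$$\alpha\ge\frac1{CL^3},\qquad\|K\|\le CL^3,\qquad\sum_{k\ge0}\|(A+BK)^k\|^2\le CL^{10}. \tag{11}$$

*Proof.* The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on the listed quantities. We take $c_1$ small compared with them.

*Step 1: projection.* By (9), $X_0^l$ has rank $r$ and $\sigma_r(X_0^l)\ge1/L$. Weyl's inequality gives

$$\sigma_r(Y_0)\ge\frac1{2L},\qquad\sigma_{r+1}(Y_0)\le\eta. \tag{12}$$

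Since $E=X_0^lG$, it follows that $\|(I-SS^\top)E\|\le2\eta L$. So $J:=S^\top E$ satisfies $\|J\|\le1$ and $\|J^{-1}\|\le2$. Moreover $Z_i=J\bar X_i+O(\eta)$, and therefore

$$D:=Z_1-J\bar AJ^{-1}Z_0-J\bar BU_0=O(\eta).$$

For either choice of weight, $(4L^2)^{-1}I\preceq W\preceq CI$.

*Step 2: a feasible point.* Let $M=\bar X_1G$, so that $\|M\|\le L$. As $Z_0GJ^{-1}=I+O(\eta L)$, we can define $G':=GJ^{-1}(Z_0GJ^{-1})^{-1}$. Then

$$Z_0G'=I,\qquad\|G'\|\le CL,\qquad M':=Z_1G'=JMJ^{-1}+O(\eta L^2).$$

The matrix $P_0:=J\big(\sum_kM^k(M^k)^\top\big)J^\top$ satisfies $0\prec P_0\preceq LI$ and

$$P_0-(JMJ^{-1})P_0(JMJ^{-1})^\top=JJ^\top\succeq I/4.$$

Hence $P_0-M'P_0M'^\top\succeq(1/4-C\eta L^4)I\succeq I/8$.

Put $s:=1/\|G'P_0G'^\top\|\ge cL^{-3}$ and $Q:=sG'P_0$. By Schur complements, the constraints of (4) read

$$s(P_0-M'P_0M'^\top)\succeq\alpha W,\qquad sG'P_0G'^\top\preceq I.$$

They hold with $\alpha=s/(8\|W\|)\ge cL^{-3}$.

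At any feasible point, $Q^\top Q\preceq Z_0Q$ and $\alpha W\preceq Z_0Q$. So $\|Q\|\le\|Z_0\|$ and $\alpha$ is bounded above. The feasible set is closed, and the maximum is attained.

*Step 3: stability on $\mathcal V$.* Let $(Q,\alpha)$ be a maximizer and $P:=Z_0Q$. Then

$$cL^{-5}I\preceq\alpha W\preceq P\preceq CI.$$

With $\Gamma:=QP^{-1}$ we have $Z_0\Gamma=I$, and the constraints become

$$P-Z_1\Gamma P\Gamma^\top Z_1^\top\succeq\alpha W,\qquad\Gamma P\Gamma^\top\preceq I.$$

In particular $\Gamma$ and $K=U_0\Gamma S^\top$ are $O(L^{5/2})$. Since $KE=U_0\Gamma J$,

$$N:=(Z_1-D)\Gamma=J(\bar A+\bar BKE)J^{-1}.$$

The two constraints give

$$P-NPN^\top\succeq\alpha W-\big(2\|D\|\|Z_1\|+\|D\|^2\big)I\succeq\tfrac c2L^{-5}I.$$

Multiply by $N^k$ on the left and by its transpose on the right, sum over $k$, and take traces. This yields $\sum_k\|N^k\|^2\le CL^5$.

*Step 4: stability on $\mathbb R^n$.* The subspace $\mathcal V$ is invariant under $A+BK$ for every $K$. In an orthonormal basis extending $E$,

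$$A+BK=\begin{bmatrix}J^{-1}NJ&A_{12}\\0&A_{22}\end{bmatrix},$$

where $A_{22}$ is a fixed Schur matrix and $A_{12}=O(L^{5/2})$. The upper right block of the $k$-th power is $\sum_{i<k}J^{-1}N^{k-1-i}JA_{12}A_{22}^i$. By Young's convolution inequality, the sum over $k$ of its squared norms is at most

$$4\|A_{12}\|^2\Big(\sum_k\|N^k\|^2\Big)\Big(\sum_k\|A_{22}^k\|\Big)^2\le CL^{10}.$$

This proves (11). ∎

These estimates combine into the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $(A,B)$ be stabilizable. Fix any $x_0$, any $T\ge r+1$ (for instance $T=n+1$) and any $v\in\mathbb R^{mT}$. Use the input (7) and the design (8). There are $\bar\varepsilon,\kappa>0$, depending on the plant, $c_w$, $x_0$, $T$ and $v$, such that the following holds for all $\varepsilon\in(0,\bar\varepsilon)$ and all admissible noise.*

*(i) $S$ has $r$ columns. If $r\geq1$, program (4) has a maximizer, and every maximizer has $Z_0Q\succ0$ and $\alpha\ge\ell^{-\kappa}$.*

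*(ii) Every resulting gain satisfies $\|K\|\le\ell^\kappa$ and makes the origin of $x^+=f(x,Kx)$ locally exponentially stable. The region of attraction contains the ball of radius $\ell^{-\kappa}$, which contains the final state $x(T)$ of the experiment.*

*(iii) If $(A,B)$ is controllable, (i) and (ii) also hold for the program of Theorem 1, that is, with $S=I$ and $W=Y_1Y_1^\top$. In that case $Y_1$ has full row rank and (5) holds. If moreover $T\ge n+m$, then $\left[\begin{smallmatrix}U_0\\ Y_0\end{smallmatrix}\right]$ has full row rank.*

*(iv) Suppose that $v$ is persistently exciting of order $n+1$, or lies outside a certain proper algebraic set depending on $(A,B,x_0,T)$. Then (i)–(iii) hold, with or without the dither, with $\ell^\kappa$ replaced by a constant.*

Parts (iii) and (iv) contain Theorem 1.

*Proof.* Let $x^l$ solve (6) with the bounded input $v+\delta$. The error $\Delta(k):=x(k)-\varepsilon x^l(k)$ satisfies

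$$\Delta(k+1)=A\Delta(k)+d(x(k),u(k))+w(k).$$

By induction on $k\le T$, Assumptions 1 and 2 give $x(k)=O(\varepsilon)$ and $\Delta(k)=O(\varepsilon^{1+\beta})$, uniformly in the noise.

Dividing the data and $Q$ by $\varepsilon$, and $W$ by $\varepsilon^2$, changes neither the constraints of (4) nor $\alpha$ and $K$. After this normalization, $U_0=U^l$ and

$$\|Y_i-X_i^l\|\le\eta:=C\varepsilon^\beta=C\exp(-\beta\ell),$$

and the threshold defining $S$ is $\exp(-\sqrt\ell)$.

If $r=0$, then $A$ is Schur, $\|Y_0\|\le\eta$ is below the threshold, and $K=0$ has the stated properties. Assume from now on that $r\ge1$.

(i) By Lemmas 1 and 3, condition (9) holds with $L$ at most a fixed power of $\ell$. So does (10) in the controllable case. Hence, for small $\varepsilon$,

$$\eta L^5\le c_1,\qquad\eta<\exp(-\sqrt\ell)<\frac1{2L}.$$

By (12), exactly $r$ singular vectors are retained, and Proposition 1 applies.

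(ii) Let $A_K=A+BK$ and $\Pi=\sum_k(A_K^k)^\top A_K^k$. Then $A_K^\top\Pi A_K=\Pi-I$, and (11) gives $I\preceq\Pi\preceq\Lambda I$ with $\Lambda=CL^{10}$.

Put $\varrho:=cL^{-16/\beta}$ with $c$ small. For $|x|\le\varrho$, the point $(x,Kx)$ lies where (2) holds, and

$$|d(x,Kx)|\le CL^6\varrho^\beta|x|\le\frac{|x|}{6\Lambda}.$$

For $V(x)=x^\top\Pi x$ and $|x|\le\varrho$, it follows that

$$V(f(x,Kx))-V(x)\le\Big(-1+\frac13+\frac1{36}\Big)|x|^2\le-\frac{V(x)}{2\Lambda}.$$

The set $\{V\le\varrho^2\}$ is therefore invariant, and $V$ decays exponentially on it. This set contains the ball of radius $\varrho/\sqrt\Lambda$, which is at least $\ell^{-\kappa}$ for a suitable $\kappa$. Finally, $x(T)=O(\varepsilon)=o(\ell^{-\kappa})$.

(iii) By (10), Proposition 1 covers this choice of $S$ and $W$, so the preceding argument applies. The rank statements follow from (10) and $\eta L\to0$. Since $D_0=O(\eta)$ and $\sigma_n(Y_1)\ge1/(2L)$, the matrix inequality in (5) holds with $\gamma=C\eta^2L^2$. By (11), $\alpha^2/(4+2\alpha)\ge cL^{-6}$, which exceeds $\gamma$ for small $\varepsilon$.

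(iv) It suffices to bound $L$ for all inputs near $v$. If $\pi(v)\ne0$, this follows from Lemma 3.

If $v$ is persistently exciting, then $\left[\begin{smallmatrix}U^l\\ \bar X_0\end{smallmatrix}\right]$ has full row rank at $v$, so its pseudoinverse is bounded near $v$. Choose $K_0$ with $\bar A+\bar BK_0$ Schur, and take

$$G=\begin{bmatrix}U^l\\ \bar X_0\end{bmatrix}^\dagger\begin{bmatrix}K_0\\ I\end{bmatrix}.$$

Then $\bar X_1G=\bar A+\bar BK_0$, and (9) holds with bounded $L$. In the controllable case (10) follows too, because $[B\ A]$ has full row rank. ∎

### 3.3 The shortest experiments

A *procedure of length* $T$ is a deterministic rule that, for each small $\varepsilon$, applies $T$ inputs to the plant at rest, observes the states exactly, and returns a gain matrix. The inputs have norm at most $c\varepsilon$ for a fixed $c$. The procedure is *offline* if the inputs depend only on $\varepsilon$, and *online* if $u(k)$ may also depend on $x(0),\dots,x(k)$. It *succeeds* on a plant if its gain is locally exponentially stabilizing for all sufficiently small $\varepsilon$. The gain may be computed in any way.

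**Theorem 3.** *The least length of a procedure that succeeds on every plant with controllable linearization, in each of the classes below, is:*

| Class of plants | Offline | Online |
|---|---|---|
| $f$ satisfies Assumption 1 | $n+1$ | $n+1$ |
| $f$ is $C^1$ | $mn+1$ | $n+m$ |

*Moreover, for $1\le r\le n$, no procedure of length $r$ succeeds on all stabilizable linear plants with $\dim\mathcal R=r$.*

The numbers in the second row are those of Peregudin and Dinh (2026) and van Waarde (2022) for linear plants, and we attain them with their designs. The lower bounds need an additional argument, since here the shape of the input may vary with $\varepsilon$.

*Proof.* A Schur matrix of size $n$ has trace in $(-n,n)$. Hence

$$|\operatorname{tr}A'-\operatorname{tr}A''|\ge2n\ \Longrightarrow\ \text{no }K\text{ makes both }A'+BK\text{ and }A''+BK\text{ Schur}. \tag{13}$$

Procedures can be padded with zero inputs, so it suffices to exclude the length just below each claimed value.

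*First row and last statement.* The upper bound is Theorem 2. For the lower bound, let $Bu=e_1u_1$, and let $Ae_i=e_{i+1}$ for $i<r$, $Ae_r=ae_r$, and $Ae_i=0$ for $i>r$. This pair is stabilizable with $\dim\mathcal R=r$, and it is controllable if $r=n$. Under any input, $x_r(k)=0$ for $k<r$, so $x(0),\dots,x(r)$ do not depend on $a$. A procedure of length $r$ returns the same gain for $a=0$ and $a=2n$. By (13), it cannot succeed on both.

*Second row, lower bounds.* Fix a procedure. We first find a family $\mathcal A$ and a compact family $\mathcal B$ of matrices with two properties.

- (a) For each $\varepsilon$ there is $B_\varepsilon\in\mathcal B$ such that the linear plants $(A,B_\varepsilon)$, $A\in\mathcal A$, all produce the same data.
- (b) For each $B\in\mathcal B$ there are $A',A''\in\mathcal A$ whose traces differ by at least $2n$, with $(A',B)$ and $(A'',B)$ controllable.

Let $\Sigma$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere.

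For an offline procedure of length $mn$, take $\mathcal A=\{\Sigma+ae_1^\top:a\in\mathbb R^n\}$, and let $\mathcal B$ be the unit sphere of the Frobenius norm. If $B$ has rows $b_i^\top$, the plant $(\Sigma,B)$ gives

$$x_1(k)=\sum_{i=1}^nb_i^\top u(k-i),$$

with $u=0$ at negative times. The conditions $x_1(1)=\dots=x_1(mn-1)=0$ are $mn-1$ homogeneous equations in $mn$ unknowns, so they have a solution $B_\varepsilon\in\mathcal B$. The term $ae_1^\top$ then has no effect on the data, which gives (a). A similar count appears in Peregudin and Dinh (2026).

For (b), choose $a$ so that $\Sigma+ae_1^\top$ has characteristic polynomial $(z-\lambda)^n$. Its left eigenvectors are the multiples of $(\lambda^{n-1},\dots,\lambda,1)$. As $B\ne0$, the Hautus test gives controllability for all but finitely many real $\lambda$. The trace is $n\lambda$, and (b) follows.

For an online procedure of length $n+m-1$, take $\mathcal A=\{\Sigma^\top+ae_ne_n^\top:a\in\mathbb R\}$ and $\mathcal B=\{e_1g^\top:|g|=1\}$. All these pairs are controllable, so (b) holds. Let $u(0),\dots,u(m-2)$ be the inputs that the procedure applies when every observed state is zero, and choose $g$ orthogonal to them. Then $x(k)=0$ for $k\le m-1$, and $x_n(k)=0$ for $k\le n+m-2$. The data do not depend on $a$, which gives (a).

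In both cases we now merge the matrices $B_\varepsilon$ into one $C^1$ map. Choose $\varepsilon_i\downarrow0$ such that $B_i:=B_{\varepsilon_i}$ converges to some $B\in\mathcal B$. Choose $a_i\in(0,c\varepsilon_i)$ such that every nonzero input of the $i$-th experiment in (a) has norm in $[a_i,c\varepsilon_i]$. After passing to a subsequence, $c\varepsilon_{i+1}<a_i/2$.

Let $\psi$ be smooth, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Define

$$\Phi(s)=B_{i+1}+\psi(s/a_i)(B_i-B_{i+1}),\qquad s\in[c\varepsilon_{i+1},c\varepsilon_i],$$

with $\Phi(0)=B$ and $\Phi(s)=B_1$ for $s\ge c\varepsilon_1$. Then $\Phi$ is smooth on $(0,\infty)$. As $s\to0$, we have $\Phi(s)\to B$ and $s\Phi'(s)\to0$. So $u\mapsto\Phi(|u|)u$ is $C^1$, with Jacobian $B$ at zero.

Take $A',A''$ from (b). The plants

$$x^+=A'x+\Phi(|u|)u,\qquad x^+=A''x+\Phi(|u|)u$$

are $C^1$ and have controllable linearizations. Since $\Phi=B_i$ on $[a_i,c\varepsilon_i]$, both produce the data in (a) at every $\varepsilon_i$. By (13), the procedure fails on one of them for infinitely many $i$.

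*Second row, upper bounds.* Let $u=\varepsilon v$ with $v$ bounded. Since $d=o(|(x,u)|)$, the induction used for Theorem 2 shows that the normalized data are within $\eta=o(1)$ of the linear data, uniformly in $v$. By Proposition 1 with $S=I$, it suffices to obtain (9) with bounded $L$.

Offline, take $T=mn+1$ and the pulses of Peregudin and Dinh (2026): $v(jn)=e_{j+1}$ for $0\le j<m$, and $v(k)=0$ otherwise. Suppose $q^*X_0^l=0$ with $q\in\mathbb C^n$. The first $n$ responses give $q^*A^iBe_1=0$ for $i<n$, and hence for all $i$. The next $n$ responses give the same for $Be_2$, and so on. Thus $q=0$.

If $q^*X_1^l=\lambda q^*X_0^l$, then $q^*x^l(k)=\lambda^kq^*x^l(0)=0$, so again $q=0$. With $G_0=(X_0^l)^\dagger$, the Hautus test shows that $\big(X_1^lG_0,\ X_1^l(I-G_0X_0^l)\big)$ is controllable. So $X_0^l$ has a right inverse $G$ with $X_1^lG$ Schur, and this $G$ does not depend on $\varepsilon$.

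Online, take $T=n+m$. Choose $|v(k)|\le1$ to maximize the distance of $z(k):=(x(k)/\varepsilon,v(k))$ from the span of $z(0),\dots,z(k-1)$. Suppose that the least singular value of $[z(0)\cdots z(T-1)]$ tends to zero along a sequence $\varepsilon\to0$. A subsequence of the data converges to a trajectory $\bar z(k)=(\bar x(k),\bar v(k))$ of (6) with linearly dependent terms.

Let $j$ be the first index such that $\bar z(j)$ lies in the span $\mathcal W$ of its predecessors. Since $|\bar v(0)|=1$, we have $1\le j<n+m$. The predecessors are independent, so the corresponding spans converge to $\mathcal W$. The maximizing rule then forces $(\bar x(j),v')\in\mathcal W$ for all $|v'|\le1$, and hence for all $v'$. Lemma 2 gives $\dim\mathcal W=n+m$, a contradiction.

The inverse of $\left[\begin{smallmatrix}U^l\\ X_0^l\end{smallmatrix}\right]$ is therefore bounded for small $\varepsilon$, and (9) follows as in the proof of Theorem 2(iv). ∎

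### 3.4 Practical considerations

Suppose that the noise and the initial offset are bounded by a known level $\mu$. Then $x_0=0$ and $\varepsilon=\sqrt\mu$ satisfy Assumption 2, whatever $\beta$ is. Theorem 2 gives a stabilizer once $\mu$ is small enough. By part (ii), the final state lies in the region of attraction of the noise-free closed loop, so no reset is needed before the controller is switched on.

The dither matters only when $v$ is exceptional for the plant at hand. By part (iv), for a given plant and almost every $v$, the gain stays bounded and the region of attraction contains a fixed ball. In the exceptional cases the loss is a power of $\log(1/\varepsilon)$. We have not optimized this power, and $\bar\varepsilon$ may be very small.

The dependence of $\bar\varepsilon$ on the plant cannot be removed, even for linear plants. Properties (a) and (b) show that an offline procedure of length at most $mn$ fails, at each given $\varepsilon$, on some controllable linear plant.

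Theorem 2 also does not assert that the gain stabilizes every model compatible with the data. That stronger property needs $r+m$ samples for noise-free stabilizable linear plants with $r<n$ (Shakouri et al., 2025, Theorem 17). Under sensor noise it needs an additional rank condition (Peregudin and Dinh, 2026, Theorem 1). In the controllable case, (5) can be checked if a bound on $D_0$ is known.

## 4. Conclusions

For nonlinear systems with a stabilizable linearization and a remainder of order $1+\beta$, one open-loop experiment of $n+1$ steps and sufficiently small amplitude yields a local exponential stabilizer. A vanishing dither takes the place of persistency of excitation. A singular value threshold removes the directions that only noise and nonlinear terms excite.

For experiments from rest this length is optimal, and choosing the input online does not shorten it. For $C^1$ plants with several inputs, longer experiments are unavoidable. The results are asymptotic in the amplitude. Computing $\bar\varepsilon$ from prior bounds on the plant, at lengths for which a uniform threshold exists, is not addressed here.

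## References

Alsalti, M., Lopez, V.G., and Müller, M.A. (2023). On the design of persistently exciting inputs for data-driven control of linear and nonlinear systems. *IEEE Control Systems Letters*, 7, 2629–2634.

Ben-Or, M. and Tiwari, P. (1988). A deterministic algorithm for sparse multivariate polynomial interpolation. In *20th ACM Symposium on Theory of Computing*, 301–309.

De Persis, C. and Tesi, P. (2020). Formulas for data-driven control: Stabilization, optimality, and robustness. *IEEE Transactions on Automatic Control*, 65(3), 909–924.

De Persis, C. and Tesi, P. (2021). Designing experiments for data-driven control of nonlinear systems. arXiv:2103.16509.

Gramlich, D. and Ebenbauer, C. (2023). Fast identification and stabilization of unknown linear systems. *IFAC-PapersOnLine*. arXiv:2208.10392.

Grigoriev, D. and Karpinski, M. (1987). The matching problem for bipartite graphs with polynomially bounded permanents is in NC. In *28th IEEE Symposium on Foundations of Computer Science*, 166–172.

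Hautus, M.L.J. (1977). A simple proof of Heymann's lemma. *IEEE Transactions on Automatic Control*, 22(5), 885–886.

Heymann, M. (1968). Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Transactions on Automatic Control*, 13(6), 748–749.

Peregudin, A. and Dinh, N.T. (2026). Minimal experiments for robust stabilization: Information, spectral geometry, and duration. arXiv:2610.02187.

Shakouri, A., van Waarde, H.J., and Camlibel, M.K. (2025). Experiment design using prior knowledge on controllability and stabilizability. arXiv:2512.01876.

van Waarde, H.J. (2022). Beyond persistent excitation: Online experiment design for data-driven modeling and control. *IEEE Control Systems Letters*, 6, 319–324.

van Waarde, H.J., Eising, J., Trentelman, H.L., and Camlibel, M.K. (2020). Data informativity: A new perspective on data-driven analysis and control. *IEEE Transactions on Automatic Control*, 65(11), 4753–4768.

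Wang, Y., Lu, J., and Ho, D.W.C. (2026). Beyond full row rank: Online input design for data-driven control. arXiv:2612.03118.

Werner, S.W.R. and Peherstorfer, B. (2022). On the sample complexity of stabilizing linear dynamical systems from data. arXiv:2203.00474.

Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B.L.M. (2005). A note on persistency of excitation. *Systems & Control Letters*, 54(4), 325–329.

Xin, L., Chiu, G., and Sundaram, S. (2023). Learning linearized models from nonlinear systems with finite data. arXiv:2309.08805.

Yu, Y., Talebi, S., van Waarde, H.J., Topcu, U., Mesbahi, M., and Açıkmeşe, B. (2021). On controllability and persistency of excitation in data-driven control: Extensions of Willems' fundamental lemma. arXiv:2102.02953.
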